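# Projection methods for closed sets in general position: linear convergence and a sharp dimension threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the subgradient projection method of Ye and Pong for the maximum feasible subsystem problem. Its special cases include averaged projections and relaxed alternating projections. We assume only that the sets are closed, and put them in general position by rigid motions. For almost every motion, every bounded run whose objective stays away from zero converges linearly, and the same holds for classical alternating projections with a positive gap. No Kurdyka–Łojasiewicz, definability or regularity assumption is needed. When the objective tends to zero, the answer depends on the dimension. In the plane, for almost every motion, every bounded run has finite length. In each dimension $n\ge3$, we construct two compact sets for which convergence fails after *every* sufficiently small motion.

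## 1. Introduction

Consider nonempty closed sets $C,D_1,\dots,D_m\subseteq\mathbb R^n$, where $n\ge2$. The maximum feasible subsystem problem with respect to $C$ asks for a point of $C$ lying in as many of the $D_i$ as possible. Ye and Pong [15] approach it through subproblems
$$\min_{x\in C}\ \Psi(x):=\sum_{i=1}^m\psi\big(d^2_{D_i}(x)\big),\tag{1.1}$$
with a concave $\psi$ such as $\psi(s)=\log(1+s/\epsilon)$. They solve (1.1) by a subgradient projection method with nonmonotone linesearch, sGP$_{ls}$.

For $C=\mathbb R^n$ and linear $\psi$, this method includes averaged projections. For $m=1$ and $\psi(s)=s$, it includes the iteration
$$x^{t+1}\in P_C\big((1-\mu)x^t+\mu P_{D_1}(x^t)\big)\tag{1.2}$$
with $0<\mu<1$. The case $\mu=1$ is the method of alternating projections.

Convergence of the whole sequence is proved in [15] under three conditions: the linesearch is monotone, a potential has the Kurdyka–Łojasiewicz (KL) property, and either $C=\mathbb R^n$ or all $D_i$ are convex. Other results on nonconvex projection methods also need structure. Local linear convergence follows from transversality [5, 11], which holds for almost every translation of two *semialgebraic* sets [5]. Further guarantees rest on Łojasiewicz inequalities and regularity [2, 13], including those for disjoint sets [12].

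Some hypothesis is necessary, since Bauschke and Noll [3] found two compact planar sets on which alternating projections spiral forever. Their sets, however, are fitted to each other exactly. This raises the question whether nonconvergence is always an accident of position.

In this paper, we answer that question. We replace each $D_i$ by $T_iD_i$, with $T_i$ a rigid motion, and prove the following for arbitrary closed sets.

1. For almost every $T=(T_1,\dots,T_m)$, every bounded run of sGP$_{ls}$ with positive limiting objective converges R-linearly. This covers all infeasible systems, which are the instances of interest for maximum feasible subsystems. We also obtain a logarithmic iteration bound that is uniform in the sets, and linear convergence of alternating projections with a positive gap.
2. If $n=2$, then for almost every $T$, every bounded run converges. The same holds in $\mathbb R^n$ if the box dimensions of any two of the boundaries sum to less than $n+2$.
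3. If $n\ge3$ and $\frac12<\mu\le1$, then (1.2) can fail to converge for all motions in a neighborhood of the identity. The example also shows that the threshold $n+2$ cannot be raised.

Thus general position guarantees convergence of sGP$_{ls}$ for all closed sets exactly when $n=2$.

Several ingredients are classical. The Lipschitz structure of normal bundles and the use of rotations come from integral geometry [8, 10]. Applying Sard's theorem to a Lipschitz parametrization is a standard device for monotone operators [1]; see [6] for generic nondegeneracy without definability. Covering almost critical points follows the spirit of [16], and the backward induction in Lemma 4.1 adapts [9]. Smoothed iteration bounds for gradient descent on structured smooth functions appear in [4].

Section 2 collects notation and two geometric lemmas. Section 3 proves an error bound for sets in general position. Section 4 deduces the first result above, and Section 5 proves the other two.

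## 2. Notation and preliminaries

We write $D_0:=C$. As in [15], $\psi:\mathbb R_+\to\mathbb R_+$ is concave, $\psi(0)=0$, and $\psi'$ is positive and Lipschitz on $\mathbb R_+$. Put
$$F(u):=2\psi'(\|u\|^2)u,\qquad f(r):=2r\psi'(r^2),\qquad L:=m\psi'(0).$$
We assume throughout that $f$ is $C^1$ and that $E:=\{r\ge0:f'(r)=0\}$ is finite. Note that $0\notin E$. The assumption holds for linear $\psi$ and for both choices in [15], namely $\log(1+s/\epsilon)$ and $s/(s+\epsilon)+\epsilon s$.

Write $T_ix=Q_ix+v_i$ with $Q_i\in SO(n)$. The measure $dT$ is the product of Haar probability measures in the $Q_i$ and Lebesgue measures in the $v_i$. Let $\Psi_T$ be the objective (1.1) for the sets $T_iD_i$.

**The algorithm.** Fix $0<\alpha_{\min}<\alpha_{\max}$, $\eta\in(0,1)$, $\sigma>0$ and an integer $M\ge0$. Given $x^t\in C$, pick $p_i^t\in P_{T_iD_i}(x^t)$ and set $g^t=\sum_iF(x^t-p_i^t)$. Starting from any $\alpha\in[\alpha_{\min},\alpha_{\max}]$, pick $x'\in P_C(x^t-\alpha g^t)$. Replace $\alpha$ by $\eta\alpha$ and repeat until
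$$\Psi_T(x')\le R_t-\tfrac\sigma2\|x'-x^t\|^2,\qquad R_t:=\max_{[t-M]_+\le s\le t}\Psi_T(x^s).\tag{2.1}$$
Then set $x^{t+1}=x'$ and $\alpha_t=\alpha$. A sequence obtained from any such choices is a *run at $T$*. All runs are bounded if the horizon cones of the sets meet only at $0$ [15, Section 4].

Concavity of $\psi$ and the definition of $x'$ give, as in [15],
$$\Psi_T(x')\le\sum_i\psi(\|x'-p_i^t\|^2)\le\Psi_T(x^t)+\Big(L-\frac1{2\alpha}\Big)\|x'-x^t\|^2.\tag{2.2}$$
Hence $\alpha_t\ge a:=\min\{\alpha_{\min},\eta/(2L+\sigma)\}$. It also follows that (1.2) with $\mu<1$ is a run with $\alpha_t=\mu/2$ whenever $\sigma\le2(1-\mu)/\mu$. By (2.1), $R_t$ decreases to a limit $R_\infty\ge0$.

**Normal bundles.** For a closed set $D$, let
$$\Gamma(D):=\{(\xi,u):\xi\in P_D(\xi+u)\}.$$
This set is closed, and it contains $(\xi,\tau u)$ for $\tau\in[0,1]$ whenever it contains $(\xi,u)$. We call $z=\xi+u/2$ the *midpoint* of $(\xi,u)$.

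**Lemma 2.1.** *Let $(\xi,u),(\xi',u')\in\Gamma(D)$ have midpoints $z,z'$.*

*(a) We have $\max\{\|\xi-\xi'\|,\|u-u'\|\}\le2\|z-z'\|$ and*
$$|\langle u,\xi'-\xi\rangle|\le\tfrac12\|\xi'-\xi\|^2+\|u'-u\|\,\|\xi'-\xi\|.$$

*(b) Let $S\subseteq\Gamma(D)$ consist of pairs with $\|u\|=r>0$ whose midpoints form a set of diameter at most $r/4$. Fix $(\xi^0,u^0)\in S$. Then projecting the midpoint onto $(u^0)^\perp$ is a bi-Lipschitz map on $S$, with absolute constants.*

*Proof.* (a) The projection property gives $\langle u,\xi'-\xi\rangle\le\frac12\|\xi'-\xi\|^2$ and $\langle u',\xi-\xi'\rangle\le\frac12\|\xi'-\xi\|^2$. These imply the displayed bound. Their sum implies $\|z-z'\|^2\ge\frac14\|u-u'\|^2$, and the bound on $\xi-\xi'$ follows.

(b) Since $d_D(z')=r/2$ and $d_D(\xi+u)=r$, the point $z'$ is at distance at least $r/2$ from both $z-u/2$ and $z+u/2$. Thus $|\langle u,z'-z\rangle|\le\|z'-z\|^2$. By (a), $\|u-u^0\|\le r/2$, so $|\langle u^0,z'-z\rangle|\le\frac34r\|z'-z\|$. The projection of $z'-z$ therefore has length at least $\|z'-z\|/2$. Now apply (a). ∎

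The next fact follows from Rademacher's theorem and the area formula [7, Chapter 3].

**Lemma 2.2 (Sard's theorem for Lipschitz maps).** *If $\Lambda:\mathbb R^d\to\mathbb R^d$ is Lipschitz, then for almost every $y$, the map $\Lambda$ has an invertible derivative at every point of $\Lambda^{-1}(y)$.*

In Sections 3 to 5.1, $c$ denotes a positive constant that may change from line to line. It depends only on $n$, $m$, $\psi$, the algorithm parameters, and the bounds $\rho$ and $K$ when these are present. In particular, it does not depend on the sets. Constants written $\bar c$ may depend on all fixed data.

## 3. An error bound for sets in general position

A *configuration* is an element $w=(\xi_i,u_i)_{i=0}^m$ of $\mathcal W:=\prod_{i=0}^m\Gamma(D_i)$. Let $\mathcal W_\rho$ be the subset on which all $\xi_i$ and $u_i$ have norm at most $\rho$. Define
$$\operatorname{res}(w,T):=\Big\|\frac{u_0}a+\sum_{i\ge1}Q_iF(u_i)\Big\|+\sum_{i\ge1}\|T_i(\xi_i+u_i)-\xi_0\|,$$
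$$\mathcal L(w,T):=\sum_{i\ge1}\psi(\|\xi_0-T_i\xi_i\|^2).$$
We call $w$ an *equilibrium at $T$* if $\operatorname{res}(w,T)=0$. Then $\mathcal L(w,T)=\Psi_T(\xi_0)$, and $\xi_0$ is stationary in the sense of [15]:
$$0\in\sum_{i\ge1}F\big(\xi_0-P_{T_iD_i}(\xi_0)\big)+N_C(\xi_0).$$
An equilibrium is *nontrivial* if $\mathcal L(w,T)>0$.

**Lemma 3.1.** *If $w,w'\in\mathcal W_\rho$ and $\operatorname{res}(w,T)\le\rho$, then*
$$|\mathcal L(w',T)-\mathcal L(w,T)|\le c\big(\|w'-w\|^2+\operatorname{res}(w,T)^2\big).$$

*Proof.* The map $F$ is the gradient of $\psi(\|\cdot\|^2)$ and is locally Lipschitz. Up to an error $c\|w'-w\|^2$, the difference therefore equals
$$\sum_{i\ge1}\big\langle F(\xi_0-T_i\xi_i),\ \xi_0'-\xi_0-Q_i(\xi_i'-\xi_i)\big\rangle.$$
Up to a further error $c\operatorname{res}(w,T)\|w'-w\|$, this is
$$-\langle u_0/a,\xi_0'-\xi_0\rangle-\sum_{i\ge1}\langle F(u_i),\xi_i'-\xi_i\rangle.$$
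Lemma 2.1(a) bounds each term by $c\|w'-w\|^2$. ∎

We next count approximate equilibria. Given $\rho$, define the shell volumes
$$V_i(r):=\operatorname{vol}\{z:\|z\|\le3\rho,\ r/4<d_{D_i}(z)<r\}.$$

**Lemma 3.2 (Counting approximate equilibria).** *Let $0<\delta\le r\le\rho$, $K\ge1$ and $i\ge1$. Let $I\subseteq[r,Kr]$ be an interval such that either $|I|\le K\delta$, or $|f'|\ge1/K$ on $I$. Then the set*
$$\{w\in\mathcal W_\rho:\operatorname{res}(w,T)\le K\delta,\ \|u_i\|\in I\}\tag{3.1}$$
*is covered by $N(T)$ balls of radius $c\delta$, where $N$ is measurable and*
$$\int N\,dT\le c\,r^{-n}V_i(r).$$
*If we also require $\|u_j\|\in J$ in (3.1), for an index $j\in\{0,\dots,m\}\setminus\{i\}$ and an interval $J\subseteq[r,Kr]$, then we can achieve*
$$\int N\,dT\le c\,r^{-n}V_i(r)V_j(r)\,\frac{|J|+\delta}{r}.\tag{3.2}$$

*Proof.* Consider the pairs in $\Gamma(D_i)$ with $\|\xi\|\le\rho$ and $\|u\|=r$. Take a maximal $r/8$-separated set of their midpoints. The open balls of radius $r/16$ about these points are disjoint and lie in the shell defining $V_i(r)$. So the pairs split into at most $cr^{-n}V_i(r)$ sets to which Lemma 2.1(b) applies. Hence they have a $\delta$-net of size at most
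$$c\,V_i(r)r^{-1}\delta^{1-n}.\tag{3.3}$$
For each of the $m$ indices $k\ne i$, Lemma 2.1(a) gives a $\delta$-net of size at most $c\delta^{-n}$ for the $k$th factor of $\mathcal W_\rho$.

Choose one point from each net, and rescale the vector $u_i$ to a length $s$ taken from a grid of spacing $\delta$ in $I$. Every point of (3.1) is within $c\delta$ of such a tuple. The formula for the residual is Lipschitz on bounded sets of tuples, uniformly in $T$, so that tuple has residual at most $c\delta$. Let $N(T)$ count the tuples satisfying this last bound.

Fix the net points and the rotations $Q_k$, $k\ne i$. The residual bound requires
$$\|f(s)Q_i\omega-b\|\le c\delta$$
for a fixed unit vector $\omega$ and a fixed vector $b$. By the assumption on $I$, at most $c$ grid values $s$ are possible. For each of them $f(s)\ge r/c$, so the admissible $Q_i$ have measure at most $c(\delta/r)^{n-1}$. Each translation $v_k$ is then confined to a ball of radius $c\delta$. Therefore
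$$\int N\,dT\le c\,V_i(r)r^{-1}\delta^{1-n}\cdot\delta^{-mn}\cdot(\delta/r)^{n-1}\cdot\delta^{mn}=c\,r^{-n}V_i(r).$$

For (3.2), replace the net for the index $j$ by the product of a net as in (3.3) and a grid in $J$. Its size is at most $cV_j(r)r^{-1}(|J|+\delta)\delta^{-n}$. ∎

The first application disposes of the radii at which $f'$ vanishes.

**Corollary 3.3.** *Let $\mathcal B_\rho(\tau)$ be the set of $T$ for which some $w\in\mathcal W_\rho$ satisfies*
$$\operatorname{res}(w,T)\le\tau,\qquad\max_{k\ge1}\|u_k\|>\tau,\qquad\max_{k\ge1}\operatorname{dist}(\|u_k\|,E\cup\{0\})\le\tau.$$
*For $\tau\le1/c$, this set has measure at most $c\tau$.*

*Proof.* Some $\|u_i\|$ with $i\ge1$ is within $\tau$ of $E$. Either a second index $j\ge1$ has the same property, or all remaining $\|u_k\|$, $k\ge1$, are at most $\tau$. In the latter case, $\|u_0\|$ is within $c\tau$ of the finite set $af(E)\subset(0,\infty)$. In each of these finitely many cases, apply (3.2) with $\delta=\tau$, fixed $r$ and $K$, and intervals $I,J$ of length at most $c\tau$. ∎

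**Theorem 3.4 (Generic error bound).** *For almost every $T$, each nontrivial equilibrium $w^*$ at $T$ has a constant $\bar c$ such that*
$$\|w-w^*\|\le\bar c\operatorname{res}(w,T)\quad\text{for all }w\in\mathcal W\text{ near }w^*.\tag{3.4}$$

*Proof.* Call an equilibrium *regular* if $\|u_i\|\notin E\cup\{0\}$ for some $i\ge1$. By Corollary 3.3 with $\tau\downarrow0$ and $\rho\in\mathbb N$, all nontrivial equilibria are regular for almost every $T$.

Fix a pair $(\bar w,\bar T)$ with $\bar w$ a regular equilibrium at $\bar T$, say with $i=1$. We will find an open neighborhood $U$ of this pair and a null set of motions, outside which (3.4) holds for every equilibrium pair $(w^*,T)\in U$. This suffices, because countably many such neighborhoods cover all regular pairs.

*Coordinates.* Write $\omega=u_1/\|u_1\|$ and $k=\dim SO(n)$. The map $Q\mapsto Q\bar\omega$ is a submersion onto the sphere. So there is a smooth map $H$ into $\mathbb R^{k-n+1}$ such that $(\omega,Q)\mapsto(\omega,Q\omega,H(Q))$ is a diffeomorphism near $(\bar\omega,\bar Q_1)$.

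For $(w,T)\in U$, let $\theta(w,T)$ consist of:

- the $n-1$ coordinates of $(\xi_1,r\omega)$ given by Lemma 2.1(b), where $r=\|\bar u_1\|/2$;
- the midpoints of $(\xi_j,u_j)$ for $j\ne1$;
- local coordinates of $Q_2,\dots,Q_m$, together with $H(Q_1)$.

There are $(n-1)+mn+(m-1)k+(k-n+1)=m(n+k)=:d$ coordinates. This is exactly the dimension of the space of motions $T$.

*Reconstruction.* By Lemma 2.1, the quantities $\xi_1$, $\omega$, $(\xi_j,u_j)_{j\ne1}$ and
$$b:=-u_0/a-\sum_{j\ge2}Q_jF(u_j)$$
are Lipschitz functions of $\theta\in\theta(U)$. For small $U$, define $\hat u_1$ and $\hat Q_1$, using local inverses, by
$$\hat u_1=f^{-1}(\|b\|)\,\omega,\qquad\hat Q_1\omega=b/\|b\|,\qquad H(\hat Q_1)=H(Q_1).$$
Replace $u_1,Q_1$ by $\hat u_1,\hat Q_1$, and choose the translations so that the second sum in the residual vanishes. This gives Lipschitz maps $\hat w(\theta)$ and $\hat T(\theta)$ on $\theta(U)$. Since $\|f(\|u_1\|)Q_1\omega-b\|\le\operatorname{res}(w,T)$, they satisfy
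$$\|w-\hat w(\theta)\|+\|T-\hat T(\theta)\|\le\bar c\operatorname{res}(w,T),\qquad\theta=\theta(w,T).\tag{3.5}$$

*Sard's theorem.* In a chart around $\bar T$, extend $\hat T$ to a Lipschitz map $\mathbb R^d\to\mathbb R^d$, and discard the null set of Lemma 2.2. Let $(w^*,T)\in U$ be an equilibrium pair with $T$ outside that set, and put $\theta^*=\theta(w^*,T)$.

By (3.5), $\hat T(\theta^*)=T$ and $\hat w(\theta^*)=w^*$. Thus $\hat T$ has an invertible derivative at $\theta^*$. For $w$ near $w^*$ and $\theta=\theta(w,T)$, it follows that
$$\|\theta-\theta^*\|\le\bar c\,\|\hat T(\theta)-T\|\le\bar c\operatorname{res}(w,T).$$
Together with (3.5) and the Lipschitz continuity of $\hat w$, this gives (3.4). ∎

In particular, the KL property becomes a conclusion instead of an assumption.

**Corollary 3.5.** *Let $C$ be convex. For almost every $T$, the function $\Psi_T+\delta_C$ has the KL property with exponent $\frac12$ at every $\bar x\in C$ with $\Psi_T(\bar x)>0$.*

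*Proof.* Otherwise there are $x_k\to\bar x$ and $\zeta_k\in\partial(\Psi_T+\delta_C)(x_k)$ with $\Psi_T(x_k)-\Psi_T(\bar x)>k\|\zeta_k\|^2$. By subdifferential calculus [14, Example 8.53 and Corollary 10.9],
$$\zeta_k\in\sum_iF\big(x_k-P_{T_iD_i}(x_k)\big)+\nu_k\quad\text{for some }\nu_k\in N_C(x_k).$$
Convexity gives $(x_k,a\nu_k)\in\Gamma(C)$. We thus obtain bounded configurations with residual $\|\zeta_k\|\to0$ and $\mathcal L=\Psi_T(x_k)$. A subsequence converges to a nontrivial equilibrium. Along it, Theorem 3.4 and Lemma 3.1 give $\Psi_T(x_k)-\Psi_T(\bar x)\le\bar c\|\zeta_k\|^2$, a contradiction. ∎

## 4. Linear convergence when the limiting value is positive

### 4.1. The method sGP$_{ls}$

With iteration $t$ of a run, associate the configuration $w^t$ given by
$$\xi_0=x^{t+1},\quad u_0=\frac a{\alpha_t}(x^t-\alpha_tg^t-x^{t+1}),\quad\xi_i=T_i^{-1}p_i^t,\quad u_i=Q_i^\top(x^t-p_i^t).$$
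It belongs to $\mathcal W$ because $a\le\alpha_t$. Call the run *$\rho$-bounded* if $w^t\in\mathcal W_\rho$ and $\operatorname{res}(w^t,T)\le\rho$ for all $t$. Every bounded run is $\rho$-bounded, with $\rho$ determined by bounds on $\|x^t\|$, $\|v_i\|$ and $d_{D_i}(0)$.

Put $e_t:=(R_t-R_{t+M+1})^{1/2}$. Telescoping gives
$$\sum_{s\ge t}e_s^2\le(M+1)R_t.\tag{4.1}$$

**Lemma 4.1.** *Every $\rho$-bounded run has the following properties.*

*(a) $\|x^{t+1}-x^t\|+\operatorname{res}(w^t,T)\le ce_t$ and $|\mathcal L(w^t,T)-R_t|\le ce_t^2$.*

*(b) A ball of radius $K\delta$ contains $w^t$ for at most $c$ indices $t$ with $\delta<e_t\le2\delta$.*

*Proof.* (a) For $s\ge t$, let $b_s=R_t-\Psi_T(x^s)\ge0$. By (2.1), $\frac\sigma2\|x^{s+1}-x^s\|^2\le b_{s+1}$. Then (2.2) gives $b_s\le(1+2L/\sigma)b_{s+1}$. Some $s\in\{t+1,\dots,t+M+1\}$ has $b_s=e_t^2$. Hence $b_{t+1}\le ce_t^2$, and so $\|x^{t+1}-x^t\|\le ce_t$.

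Directly from the definitions, $\operatorname{res}(w^t,T)\le(a^{-1}+m)\|x^{t+1}-x^t\|$. Finally, (2.2) gives
$$R_t-b_{t+1}\le\mathcal L(w^t,T)\le R_t+L\|x^{t+1}-x^t\|^2.$$

(b) By (a) and Lemma 3.1, the values $R_t$ at these indices differ by at most $c\delta^2$. Within each residue class modulo $M+1$, successive values differ by more than $\delta^2$. ∎

**Theorem 4.2 (Generic linear convergence).** *For almost every $T$, every bounded run with $R_\infty>0$ converges R-linearly to a stationary point. If $C\cap\bigcap_iT_iD_i=\emptyset$, this applies to every bounded run.*

*Proof.* Take $T$ as in Theorem 3.4. By Lemma 4.1(a), the cluster set $\Omega$ of $\{w^t\}$ consists of equilibria with $\mathcal L=R_\infty>0$. It is compact, and its points are isolated by (3.4), so it is finite.

For large $t$, (3.4) gives $\operatorname{dist}(w^t,\Omega)\le\bar ce_t$. Lemmas 3.1 and 4.1(a) then yield
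$$R_t-R_\infty\le\bar c\,e_t^2=\bar c\,(R_t-R_{t+M+1}).$$
Thus $R_t-R_\infty$ decays geometrically, and so does $\|x^{t+1}-x^t\|\le c\sqrt{R_t-R_\infty}$. The limit is the component $\xi_0$ of an equilibrium.

For the last assertion, note that if $R_\infty=0$, every cluster point of the run lies in all the sets. ∎

The descent inequality alone allows $O(\delta^{-2})$ steps of length at least $\delta$. A random motion reduces this to a logarithm, uniformly over all closed sets.

**Theorem 4.3 (Uniform iteration bound).** *Let $T$ be random with density at most $\beta$, and fix $\rho,\gamma>0$ and $p\in(0,1)$. There is a constant $K_0$, independent of the sets, with the following property. For each $\delta\in(0,\frac12)$, with probability at least $1-p$, every $\rho$-bounded run satisfies*
$$\#\{t:\Psi_T(x^t)\ge\gamma,\ \|x^{t+1}-x^t\|\ge\delta\}\le K_0\log(1/\delta).$$

*Proof.* By Corollary 3.3, we can choose $\tau\le\rho$, independently of the sets, so that $m\psi(\tau^2)<\gamma$ and $\mathbb P(\mathcal B_\rho(\tau))\le p/2$. Every counted iteration has $e_t\ge\delta/c$. Since $R_0\le m\psi(\rho^2)$, (4.1) bounds the number with $e_t>\tau/c$ by a constant.

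The remaining iterations have residual at most $\tau$. If $T\notin\mathcal B_\rho(\tau)$, each of them has some $\|u_i\|$, $i\ge1$, in the set
$$\{s\in[0,\rho]:\operatorname{dist}(s,E\cup\{0\})\ge\tau\}.$$
This is a finite union of intervals on which $|f'|$ is bounded away from zero.

Split these iterations into $O(\log(1/\delta))$ dyadic ranges of $e_t$. For each range, Lemma 3.2 with $r=\tau$ and Lemma 4.1(b) bound their number, for all runs at once, by a random variable whose expectation is bounded independently of the sets and of the range. Sum over the ranges and apply Markov's inequality. ∎

### 4.2. Alternating projections

Unrelaxed projections can make long moves with no descent, so they need a separate argument.

**Theorem 4.4.** *Let $D_1,D_2$ be nonempty closed sets. For almost every $(T_1,T_2)$, the following holds. If $\{y^t\}$ is a bounded sequence of alternating projections between $T_1D_1$ and $T_2D_2$, and $\ell_t:=\|y^{t+1}-y^t\|$ does not tend to $0$, then $\{y^{2t}\}$ and $\{y^{2t+1}\}$ converge R-linearly.*

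*Proof.* Use Section 3 with $C=\mathbb R^n$, $m=2$ and $\psi(s)=s/2$. Call $p_i=T_i\xi_i$, $i=1,2$, the *feet* of a configuration. At an equilibrium, $p_1-p_2=2Q_2u_2$.

*Claim.* For almost every $T$, nontrivial equilibria with the same value of $\mathcal L$ have the same $u_2$.

The set where the claim fails is $\sigma$-compact. By Fubini's theorem, we may fix everything except $v=v_2$. Let $X$ be the set of $v$ at which the conclusion of Theorem 3.4 holds but the claim fails, and choose witnesses $w(v),w'(v)$.

Suppose $X$ is not null. For $O$ in a countable base of $\mathcal W^2$, put $X_O=\{v\in X:(w(v),w'(v))\in O\}$. By Lebesgue's density theorem for outer measure, some $v\in X$ is a density point of every $X_O$ containing it.

Let $u_2,u_2'$ belong to the witnesses at this $v$, and put $q=Q_2(u_2-u_2')\ne0$. We can choose $v^k\to v$ in $X\setminus\{v\}$ so that the witnesses converge and $\langle q,v^k-v\rangle\ge\frac12\|q\|\|v^k-v\|$. Let $T^k$ and $T$ be the corresponding motions.

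Since $\operatorname{res}(w(v^k),T)=\|v^k-v\|$, (3.4) gives $\|w(v^k)-w(v)\|=O(\|v^k-v\|)$. Lemma 3.1 and the formula for $\mathcal L$ now give
$$\mathcal L(w(v^k),T^k)=\mathcal L(w(v),T)-\langle Q_2u_2,v^k-v\rangle+O(\|v^k-v\|^2).$$
Subtracting the same identity for $w'$ yields $\langle q,v^k-v\rangle=O(\|v^k-v\|^2)$. This contradiction proves the claim.

Now take $T$ satisfying both the claim and Theorem 3.4. Let $x^t=(y^t+y^{t+1})/2$, and let $\tilde y^t$ be a projection of $x^t$ onto the set from which $y^t$ was chosen. Let $w^t$ be the configuration formed by $\xi_0=x^t$ and its projections $y^{t+1}$ and $\tilde y^t$. Its residual is $\varepsilon_t:=\|y^t-\tilde y^t\|$, and the parallelogram law gives
$$\ell_{t+1}^2+\varepsilon_t^2\le\|y^{t+1}-\tilde y^t\|^2+\varepsilon_t^2=4\mathcal L(w^t,T)\le\ell_t^2.$$

As in Theorem 4.2, the cluster set $\Omega$ of $\{w^t\}$ is finite, $4\mathcal L=\ell_\infty^2$ on $\Omega$, and for large $t$,
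$$\operatorname{dist}(w^t,\Omega)\le\bar c\,\varepsilon_t,\qquad\ell_{t+1}^2-\ell_\infty^2\le\bar c\,\varepsilon_t^2\le\bar c\,(\ell_t^2-\ell_{t+1}^2).$$
So $\varepsilon_t$ decays geometrically, and $y^t,y^{t+1}$ are within $\bar c\varepsilon_t$ of the feet of an element of $\Omega$. Since $\Omega$ is finite, the elements for $t$ and $t+1$ eventually share a foot. By the claim, they then share both feet. ∎

**Example 4.5.** Translations alone do not suffice. Take the graph of $s\mapsto s^4$ and a horizontal line at distance $b>0$ below it. Alternating projections satisfy $s_t=s_{t+1}+4s_{t+1}^3(s_{t+1}^4+b)$. For $s_0\ne0$ the convergence is sublinear, and small translations only change $b$.

## 5. Sequential convergence when the limiting value is zero

### 5.1. Finite length in the plane

**Theorem 5.1.** *Suppose that either*

*(a) $n=2$, or*

*(b) there are numbers $a_0,\dots,a_m$, with $a_i+a_j<n+2$ for $i\ne j$, such that every bounded part of the boundary of $D_i$ has upper box dimension at most $a_i$.*

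*Then, for almost every $T$, every bounded run satisfies $\sum_t\|x^{t+1}-x^t\|<\infty$ and converges to a stationary point.*

*Proof.* Fix $\rho\in\mathbb N$. Below, $r$, $s$ and $\delta$ range over negative powers of $2$. We first show that
$$\sum_r r^{1-n/2}\sqrt{V_i(r)V_j(r)}<\infty\qquad(i\ne j).\tag{5.1}$$
Each point lies in at most two of the shells of $D_i$, so $\sum_rV_i(r)<\infty$. In case (a), (5.1) follows from the Cauchy–Schwarz inequality. In case (b), it follows because $V_i(r)=O(r^{n-a_i-\epsilon})$ for every $\epsilon>0$.

By Theorem 4.2, we need only consider $\rho$-bounded runs with $R_\infty=0$. By Lemma 4.1(a), it suffices to prove $\sum_te_t<\infty$. Let
$$\mathcal T_s:=\{t:s<\sqrt{R_t}\le2s\}.$$
Each $\mathcal T_s$ is finite, and $e_t=0$ when $R_t=0$. So only small $s$ matter. By (4.1),
$$\sum_{t\in\mathcal T_s}e_t^2\le cs^2.\tag{5.2}$$

Let $c_0$ be a small constant, and let $t\in\mathcal T_s$ have $e_t\le c_0s$. Lemma 4.1(a) shows that $\mathcal L(w^t,T)\in[s^2/2,5s^2]$ and $\operatorname{res}(w^t,T)\le cc_0s$. Since $\psi(y)$ is comparable to $y$ on bounded intervals, the largest $\|u_i\|$ with $i\ge1$ is comparable to $s$.

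The first term of the residual now shows that $\|u_0\|\le cs$. It also shows that the vector $Q_iF(u_i)$ must be balanced, so some $j\ne i$, possibly $j=0$, has $\|u_j\|\ge s/c$. Thus there are constants $k_0$ and $K$ such that
$$\|u_i\|,\|u_j\|\in[r,Kr],\qquad r:=2^{-k_0}s.$$
We may assume that $c_0\le2^{-k_0}$. As $f'(0)>0$, we may also assume that $f'\ge1/K$ on $[r,Kr]$ for small $s$.

Apply (3.2) with $I=J=[r,Kr]$, together with Lemma 4.1(b). The number of these iterations with $\delta<e_t\le2\delta$ is at most a function $N_{s,\delta}(T)$, independent of the run, with
$$\int N_{s,\delta}\,dT\le A_s:=c\,r^{-n}\sum_{i\ne j}V_i(r)V_j(r).$$
By (5.2), the same number is at most $cs^2/\delta^2$. Also by (5.2), the iterations with $e_t>c_0s$ contribute at most $cs$ to $\sum e_t$. Hence
$$\sum_{t\in\mathcal T_s}e_t\le G_s(T):=cs+c\sum_{\delta\le r}\min\{\delta N_{s,\delta}(T),\ s^2/\delta\}.$$

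Integrate over a compact set of motions, and split the sum at $\delta=s/\sqrt{A_s}$. This gives
$$\int G_s\,dT\le\bar c\,\big(s+s\sqrt{A_s}\big).$$
By (5.1), the right-hand side is summable in $s$. Thus $\sum_sG_s(T)<\infty$ for almost every $T$. It remains to take the union of the null sets over $\rho$. ∎

In particular, averaged projections onto any finite family of compact planar sets converge from every starting point, for almost every position of the sets.

### 5.2. Nonconvergence that survives every small motion

**Theorem 5.2.** *Let $n\ge3$ and $\frac12<\mu\le1$. There are compact sets $A,B\subset\mathbb R^n$, a point $x^0\in A$ and a neighborhood $U$ of the identity motion with the following property. For every $T\in U$, every sequence*
$$x^{t+1}\in P_A\big((1-\mu)x^t+\mu P_{TB}(x^t)\big)$$
*starting at $x^0$ satisfies $d_{TB}(x^t)\to0$ and does not converge.*

The set $B$ will be a Cantor family of parallel hyperplanes. The iterates slide down a long *rail* of $A$, almost parallel to one hyperplane. At its end they pass through a binary tree, whose forks measure the slope of $TB$. They then pass a row of *spurs*, which measure their height above $TB$. The spur that catches them leads to a rail that is better aligned with a much closer hyperplane, and they travel back.

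*Proof.* The notation below is local to this proof. Write $(s,y,z)$ for the first three coordinates. The set $A$ will lie in their span.

**Step 1: parameters.** Choose an integer $N$ with $\eta:=10/N\le(2\mu-1)/1000$. Put
$$K=2^d,\qquad\lambda=1/K,\qquad W=2d+7,\qquad S=200K^2,$$
with $d$ so large that $40NW^2\lambda\le\eta$.

We then choose $\kappa>0$ small, then $r_0>0$ small, and finally $U$ small. The symbol $o(1)$ denotes a quantity that these three choices make arbitrarily small, uniformly over all levels of the construction.

Let $r_j=r_0\lambda^j$. The turning positions are
$$s_j=1-4S\sum_{i<j}r_i\quad(j\text{ even}),\qquad s_j=4S\sum_{i<j}r_i\quad(j\text{ odd}).$$

**Step 2: the set $B$.** The interval of level $0$ is $[-2r_0,-r_0]$. Inside an interval $[b-r_j,b]$ of level $j$, take as intervals of level $j+1$ all those of the form
$$[b'-r_{j+1},b'],\qquad b'=b-10ir_{j+1},\quad i=0,1,\dots,$$
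that fit. Let $Z$ be the resulting Cantor set, and put $B=\{x:z\in Z,\ \|x\|\le10\}$. Each right endpoint $b$ of level $j$ lies in $Z$, and $(b,b+9r_j)$ misses $Z$.

For $T\in U$, let $\zeta(x)$ be the $z$-coordinate of $T^{-1}x$. Put $\nu=\nabla\zeta$, and let $\gamma_*=-\nu_s/\nu_z$ be the slope of $TB$ in the $s$-direction.

Given a right endpoint $b$ of level $j$, define the *height* $h=(\zeta-b)/r_j$. If $\|x\|\le2$ and $0<h(x)<4$, then $P_{TB}(x)=\{x-r_jh(x)\nu\}$. The possible successors of $x$ are then the minimizers over $A$ of
$$J_x(x'):=\|x'-x\|^2/r_j^2+2\mu h(x)\big(h(x')-h(x)\big).\tag{5.3}$$

**Step 3: the set $A$.** We define a rooted family of nodes. A node $v$ of level $j$ has an *axis* $s\mapsto(s,y_v,z_v+\gamma_vs)$. Let $o_v$ be its point with $s=s_j$. *Local coordinates* at $v$ have origin $o_v$ and unit length $r_j$. The axis of the root is the $s$-axis.

*The rail.* Raise the axis by $2\eta r_j|s-s_j|$ in the $z$-direction, and let $s$ run from a starting value to $s_j$. The rail of the root starts at $s=0$, and $x^0$ is its initial point.

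*The tree.* Work in local coordinates. Start with the point $\mathbf p=0$, depth $l=1$, and the interval $[\gamma_v-\eta r_j,\gamma_v+\eta r_j]$. Let $\gamma$ be the midpoint of the current interval, and put $\mathbf e=(1,0,\gamma)$ and $\mathbf f=(\gamma,0,-1)$.

Draw a *stem* from $\mathbf p$ to $\mathbf q=\mathbf p+(0,2,0)+\kappa\mathbf f$. Draw two *arms* from $\mathbf q$ to
$$\mathbf q\pm100K2^{d-l}\,\mathbf e+\kappa\mathbf f.$$
The arms are mirror images in the plane through $\mathbf q$ orthogonal to $\mathbf e$, and this plane contains the stem. Give the upper half of the interval to the $+$ arm and the lower half to the $-$ arm. Repeat from both endpoints through depth $d$.

At each of the $K$ final endpoints, append a segment with displacement $(0,2,-\kappa)$, followed by a *track* with displacement $(30K,0,-\kappa)$. The tracks lie at $y=2d+2$. The whole tree has $|s|\le S$ and $z=o(1)$.

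Number the tracks $k=1,\dots,K$ outward, that is, away from the middle of the rail. Let $\gamma_k$ be the midpoint of the interval of track $k$. Then $|\gamma_k-\gamma_{k'}|=2\eta r_{j+1}|k-k'|$.

*The children.* There is one child $(k,q)$ for each $1\le k\le K$ and $0\le q<N$. Put $\ell(k,q)=N(k\bmod3W)+q$. The axis of this child has slope $\gamma_k$ and passes through the local point
$$\Big(0,\ \ 2d+5+k\lambda,\ \ -\mu-\tfrac12+\lambda\big(10W\ell(k,q)+\eta q\big)\Big).\tag{5.4}$$
By the choice of $d$, the last coordinate is within $\eta$ of $-\mu-\frac12$. The rail of this child starts at the $s$-coordinate of the outer end of track $k$.

*The spurs.* Put $\theta_i=1+2\eta-i\eta\lambda/2$. For $1\le i\le8K+1$, choose $q(i)\in\{0,\dots,N-1\}$ such that
$$\operatorname{dist}\Big(\frac{\theta_i+\eta\lambda/4-\mu-\frac12}{\lambda}+\eta q(i),\ 1+10\mathbb Z\Big)\le\frac\eta2.\tag{5.5}$$
Let $s_{ki}$ be $3i$ plus the local $s$-coordinate of the start of track $k$. Let $\mathbf r$ be the point with $s=s_{ki}$ on the rail of the child $(k,q(i))$. Write its local $z$-coordinate as $-\Delta-\kappa$, so that $|\Delta-\mu-\frac12|\le2\eta$. The *spur* $(k,i)$ is the segment from the tip
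$$\Big(s_{ki},\ \ 2d+2+\sqrt{2\mu\theta_i\Delta-\Delta^2},\ \ -\Delta\Big)$$
to $\mathbf r$. The square root is real by the choice of $\eta$, and it is at most $1.01$.

The *module* $A_v$ consists of the rail of $v$, the tree of $v$, and the spurs that end on the rail of $v$. Let $A$ be the closure of the union of all modules.

**Step 4: separation.** Let $F_v$ be the closure of the union of the modules of $v$ and its descendants. By induction on the number of generations, and since $W\lambda\le\eta$, the following hold.

- Apart from the spurs of $A_v$, the set $F_v$ lies in the *tube* where $y$ and $z$ differ from their values on the axis of $v$ by at most $Wr_j$.
- The modules of all proper descendants lie at least $0.9r_j$ below that axis. Hence they are at distance at least $r_j/2\ge3r_{j+1}$ from $A_v$.

We claim that distinct children $u=(k,q)$ and $u'=(k',q')$ satisfy $\operatorname{dist}(F_u,F_{u'})\ge3r_{j+1}$.

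If $|k-k'|\ge3W$, their axes are at least $3Wr_{j+1}$ apart in $y$. Otherwise $\ell(k,q)\ne\ell(k',q')$, and for $0\le s\le1$ their axes are separated in $z$ by at least
$$(10W-10-6W\eta)r_{j+1}\ge3Wr_{j+1}.$$
This separates the tubes.

Now consider a spur $(k,i)$ of $A_u$. Within local $s$-distance $1$ of it, $F_{u'}$ contains at most a piece of the rail of $u'$. Indeed, other spurs are at least $3$ away, and the next turning position at this end lies at least $4S$ further inward. That rail is present only if $k'\ge k$. If $k'\ge k+3W$, it passes at least $3Wr_{j+1}$ beyond the end of the spur. Otherwise the separation in $z$ applies. This proves the claim.

Consequently, every point of $A$ at distance less than $3r_j$ from $A_v$ belongs to $F_v$.

**Step 5: motion within a module.** Call a node $v$ of level $j$ *good* if

- $|\gamma_*-\gamma_v|\le\eta r_j$, and
- for some right endpoint $b$ of level $j$, we have $|h-1|\le2\eta$ on the axis of $v$ for $0\le s\le1$.

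The root is good for every $T\in U$. Suppose that an iterate lies on a spur or on the rail of $A_v$, with $v$ good. We show that the sequence later reaches a spur in the module of a good child. Distances are now measured in local units.

On $A_v$ we have $0.99\le h\le1.01$. The height decreases strictly along every segment, in the direction in which it was drawn. For the rail this follows from $|\gamma_*-\gamma_v|\le\eta r_j$. For the other segments it holds because $r_0$ and $U$ were chosen after $\kappa$.

Let $x\in A_v$ have a successor $x'$. Then $J_x(x')\le0$, that is, $\|x'-x+\mu h(x)\nu\|\le\mu h(x)$. So $\|x'-x\|<3$, and the displacement in $(s,y)$ is at most $1.1$. The tubes of the children have $y\ge2d+4$, while $A_v$ has $y\le2d+2$. By Step 4, there are only two possibilities:

- $x'\in A_v$;
- $x'$ lies on a spur $(k,i)$, and $x$ lies on track $k$ with $|s-s_{ki}|\le1.1$.

In the first case,
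$$\|x'-x\|^2\le2.02\,\big(h(x)-h(x')\big).\tag{5.6}$$
Points of $A_v$ within distance $3$ have heights differing by $o(1)$. Hence such a step has length $o(1)$, and $\min_{A_v}J_x\ge-o(1)$.

Disjoint segments of $A_v$ are at distance at least $1$, and adjacent ones meet at angles at least $\pi/2-o(1)$. Thus the iterates follow the segments and cannot skip a piece of fixed length.

*The tree measures the slope.* Consider a fork with $\gamma_*>\gamma$, so that $\langle\nu,\mathbf e\rangle<0$. If $x$ lies on the stem or the $+$ arm, the point $x-\mu h(x)\nu$ lies strictly on the $+$ side of the mirror plane. Each point of the $-$ arm other than $\mathbf q$ is farther from it than the mirror image of that point. So the iterates never enter the $-$ arm. The case $\gamma_*<\gamma$ is symmetric. Therefore, if they reach track $k$, then
$$|\gamma_*-\gamma_k|\le\eta r_{j+1}.\tag{5.7}$$

*The spurs measure the height.* Put $h_*=h(o_v)\in[1-2\eta,1+2\eta]$. For $x$ on track $k$ with first coordinate $s$, (5.3) and the definition of the tip give
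$$\min_{\text{spur }(k,i)}J_x=(s-s_{ki})^2+2\mu\Delta(\theta_i-h_*)+o(1).$$
If the iterates jump to this spur, then $h_*\ge\theta_i-o(1)$. If they travel past it along the track, then some iterate with $s=s_{ki}+o(1)$ has its successor in $A_v$, which forces $h_*\le\theta_i+o(1)$.

Since $\theta_{8K+1}<1-2\eta$, they cannot travel past the last spur. Since $h_*\le\theta_0$, leaving by spur $(k,i)$ implies
$$\theta_i-o(1)\le h_*\le\theta_{i-1}+o(1).\tag{5.8}$$

*The iterates do leave.* Otherwise (5.6) shows that the steps tend to zero. A cluster point $\bar x\in A_v$ then minimizes $J_{\bar x}$ over $A$. By the preceding paragraph, $\bar x$ is not the end of a track. So a segment of $A_v$ leaves $\bar x$ with strictly decreasing height, and $J_{\bar x}$ has negative derivative along it. This is a contradiction.

**Step 6: the next node is good.** Suppose the iterates leave by spur $(k,i)$. By (5.4), (5.5) and (5.8), the axis of the child $(k,q(i))$ satisfies, at $s=s_j$,
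$$\big|h/\lambda-(1-10i')\big|\le\tfrac34\eta+o(1)\le\eta$$
for some integer $i'$.

At that point $|h+\mu-\frac12|\le4\eta$, so $-0.6<h<0$. Hence $b'=b-10i'r_{j+1}$ is a right endpoint of level $j+1$, and the new height $(\zeta-b')/r_{j+1}$ is within $\eta$ of $1$ there. By (5.7), it changes by at most $\eta$ along the axis for $0\le s\le1$. So the child is good.

By induction, the iterates visit the tree of a good node at every level. Their first coordinate is therefore infinitely often above $3/4$ and infinitely often below $1/4$. While they are in a module of level $j$, their distance to $TB$ is at most $1.01r_j$, which tends to zero. ∎

**Corollary 5.3 (Dimension threshold).** *Fix $\mu\in(\frac12,1)$ and $n\ge2$. The following statement holds if and only if $n=2$: for all nonempty compact $C,D\subset\mathbb R^n$ and almost every rigid motion $T$, every sequence (1.2) with $D_1=TD$ converges. Moreover, for $n\ge3$, the number $n+2$ in Theorem 5.1(b) cannot be increased.*

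*Proof.* The first assertion combines Theorems 5.1 and 5.2.

For the second, note that $A$ is covered by $(KN)^j$ tubes of level $j$, together with $O((KN)^j)$ modules of bounded length. So it is covered by $O((KN)^j/r_j)$ balls of radius $r_j$. Its upper box dimension is therefore at most $2+\log N/\log K$, which tends to $2$ as $d\to\infty$. The boundary of $B$ has dimension at most $n$. ∎

Two cases with limiting value zero are not decided here. Theorem 5.1 does not cover (1.2) with $\mu=1$, because those steps need not satisfy (2.1). For $n\ge3$, we do not know whether averaged projections, or (1.2) with $\mu\le\frac12$, can also fail for a set of motions of positive measure.
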